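# SINGULAR SETS OF SUBDIFFERENTIALLY REGULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A locally Lipschitz, subdifferentially regular function on $\mathbb R^n$ has a single subgradient almost everywhere. For $n\ge2$ we determine the exceptional sets exactly: they are the $F_\sigma$ sets covered by countably many graphs of differences of regular functions of $n-1$ variables. In the plane, these graphs are identified by a condition on their slopes. We then show that, in contrast with the convex and lower-$C^1$ cases, no analytic (Suslin) family of compact sets can take the place of the graphs. The covering theorem has an analogue for functions with submonotone subgradient mappings, and so does the impossibility theorem when $n\ge3$.

## 1. INTRODUCTION

For a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$, Clarke's directional derivative and subgradient set are

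$$f^\circ(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{f(x'+tv)-f(x')}{t},\qquad \partial f(x)=\{p\mid p\cdot v\le f^\circ(x;v)\ \text{for all }v\}.\tag{1.1}$$

The *singular set of order $k$* is

$$\Sigma_k(f)=\{x\mid \dim\partial f(x)\ge k\}.\tag{1.2}$$

Thus $\Sigma_1(f)$ is the set where $f$ fails to be strictly differentiable. Each $\Sigma_k(f)$ is an $F_\sigma$, because the points where $\partial f(x)$ contains a $k$-dimensional ball of radius $1/j$ form a closed set. In all statements about singular sets we assume

$$n\ge2,\qquad 1\le k\le n-1,\qquad m=n-k.\tag{1.3}$$

We consider five classes of locally Lipschitz functions from Rockafellar (1981). The class $\mathcal R$ of (subdifferentially) *regular* functions consists of those whose one-sided directional derivative $f'(x;v)$ always exists and equals $f^\circ(x;v)$. The other four are defined by lower bounds on

$$\Delta=(p'-p)\cdot(x'-x),\qquad p\in\partial f(x),\quad p'\in\partial f(x').\tag{1.4}$$

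The *submonotone* class $\mathcal S$ requires $\Delta\ge-o(|x'-x|)$ as $x'\to x$, for each fixed $(x,p)$. The *hypomonotone* class $\mathcal H$ requires $\Delta\ge-O(|x'-x|^2)$ in the same sense. The classes $\mathcal L_1$ and $\mathcal L_2$ require these respective bounds as both $x$ and $x'$ tend to an arbitrary point.

We use the following facts from Theorems 2, 3, 4 and 6 of that paper. The assertions about $\mathcal S$ and $\mathcal L_1$ are due to Spingarn (1981).

* $f\in\mathcal R$ if and only if $f'(x;v)$ always exists, is finite, and is upper semicontinuous in $x$.
* $f\in\mathcal S$ if and only if $f$ is regular and *semismooth*. The latter means that $p_j\cdot v\to f'(x;v)$ whenever $p_j\in\partial f(x+t_jv_j)$, $t_j\downarrow0$, $v_j\to v$.
* $f\in\mathcal L_i$ if and only if $f$ is *lower-$C^i$*: locally a maximum of a compactly indexed family whose values and derivatives up to order $i$ are jointly continuous. For $i=2$ it is equivalent that $f$ be locally a convex function minus a convex quadratic.

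In particular, $\mathcal L_2\subset\mathcal L_1\subset\mathcal S\subset\mathcal R$ and $\mathcal L_2\subset\mathcal H\subset\mathcal S$. We also use the basic calculus in Clarke (1983), including Lebourg's mean value theorem and the description of $\partial f$ by limits of gradients taken outside any null set.

Rockafellar proved that $\Sigma_1(f)$ has measure zero when $f$ is regular. We ask how far this conclusion can be improved.

For convex functions the answer is known. Zajíček (1979) covered $\Sigma_k(f)$ by countably many $m$-dimensional graphs of differences of convex functions, and Pavlica (2004) showed that every $F_\sigma$ set so covered occurs. Duda and Zajíček (2013) obtained a corresponding covering theorem, with a converse, for semiconvex functions with a general modulus. Locally in $\mathbb R^n$, these are the lower-$C^1$ functions. For regular functions, the strongest earlier result we know is that of Zajíček (2012): $\Sigma_k(f)$ is covered by countably many Lipschitz surfaces of codimension $k$.

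In §2 we determine the singular sets of $\mathcal R$, $\mathcal S$ and $\mathcal H$. For the first two, the right surfaces are graphs of differences of functions of the same class. The singular sets of $\mathcal H$ turn out to be those of $\mathcal L_2$. In §3 we give an intrinsic description of the surfaces for $\mathcal R$ when $m=1$. For $m\ge2$ we describe them only through regular functions of fewer variables.

The lower bound is in §4. It says that no analytic family of compact sets yields exactly the singular sets of regular functions by countable covering. This rules out any Borel condition on a surface. The same holds for $\mathcal S$ when $m\ge2$, whereas analytic families of this kind do exist for $\mathcal L_1$ and $\mathcal L_2$. The question is an instance of the basis problem of Kechris, Louveau and Woodin (1987). A well-known negative answer to that problem, for trigonometric sets of uniqueness, is due to Debs and Saint Raymond (1987).

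Our distinctions among $\mathcal L_1$, $\mathcal S$ and $\mathcal R$ are made by Baire category. They cannot be made by $m$-dimensional measure, since countably many $C^1$ graphs cover almost all of any Lipschitz graph. Every $C^1$ graph $y=\varphi(x)$ in the plane is the singular set of the lower-$C^1$ function $|y-\varphi(x)|$. A slightly rougher graph already shows that the covering by Lipschitz surfaces is not the final answer.

### Counterexample

*There is an everywhere differentiable Lipschitz function $\varphi:\mathbb R\to\mathbb R$, with $\varphi'$ continuous off a countable set, such that every regular function on $\mathbb R^2$ is strictly differentiable at $(x,\varphi(x))$ for a residual set of $x$.*

Let $\psi(x)=x^2\sin(1/x)$, with $\psi(0)=0$. Enumerate the rationals as $q_i$ and put

$$\varphi(x)=\sum_i2^{-i}[\psi(x-q_i)-\psi(-q_i)].$$

Since $|\psi'|\le3$, the series can be differentiated term by term, and $\varphi'$ is continuous at the irrationals. As $x\to q_i$, we have $\varphi'(x)=\text{const}-2^{-i}\cos(1/(x-q_i))+o(1)$. Hence $\varphi'$ has no mean limit at $q_i$ in the sense of (3.1) below. By Theorem 2, there is no interval on which $\varphi$ agrees with a difference of regular functions. Corollary 2 then gives the assertion.

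## 2. SINGULAR SETS AND RIDGES

In this section $\mathcal C$ denotes one of $\mathcal R,\mathcal S,\mathcal L_1,\mathcal L_2$. The last two cases are essentially the known results just cited. They take only a few more lines, and we include them for comparison. Put

$$E_f(x,x')=f(x)+f^\circ(x;x'-x)-f(x').\tag{2.1}$$

**LEMMA 1.** *A locally Lipschitz $f$ belongs to $\mathcal C$ if and only if it satisfies the corresponding condition below at every $\bar x$, as $x,x'\to\bar x$:*

$$\begin{aligned}
\mathcal R:&\quad E_f(\bar x,x)\le o(|x-\bar x|);\\
\mathcal S:&\quad \max\{E_f(\bar x,x),E_f(x,\bar x)\}\le o(|x-\bar x|);\\
\mathcal L_1:&\quad E_f(x,x')\le o(|x'-x|);\\
\mathcal L_2:&\quad E_f(x,x')\le O(|x'-x|^2).
\end{aligned}\tag{2.2}$$

*Proof.* The first condition forces $f'=f^\circ$. Conversely, the difference quotients of a regular function converge uniformly over unit directions, by Lipschitz continuity.

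The other three conditions are sufficient because $E_f(x,x')+E_f(x',x)$ is the maximum of $-\Delta$ in (1.4). If $f\in\mathcal S$ and $x_j=\bar x+t_jv_j$ with $t_j\downarrow0$ and $v_j\to v$, semismoothness gives $E_f(x_j,\bar x)/t_j\to0$. Together with regularity, this is the second condition.

Finally, for $p\in\partial f(x)$ the mean value theorem gives $\theta\in(0,1)$, $w=x+\theta(x'-x)$ and $q\in\partial f(w)$ with

$$f(x)+p\cdot(x'-x)-f(x')=-\theta^{-1}(q-p)\cdot(w-x).\tag{2.3}$$

This proves necessity for $\mathcal L_1$ and $\mathcal L_2$. □

**LEMMA 2.** *The class $\mathcal C$ is preserved by finite positive combinations, finite maxima and composition with affine maps. Given $f_j\in\mathcal C$, there are $\varepsilon_j>0$ such that $f=\sum\varepsilon_jf_j$ belongs to $\mathcal C$ and $f'=\sum\varepsilon_jf_j'$. If $\mathcal C\ne\mathcal L_2$, it suffices that the series converge and that the Lipschitz constants of its terms be summable on every ball.*

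*Proof.* Clarke's rules give $E_{f+g}\le E_f+E_g$ and $E_{\max(f,g)}\le\max(E_f,E_g)$. For affine $\Lambda$ they give $E_{f\circ\Lambda}(x,x')\le E_f(\Lambda x,\Lambda x')$. The tail of a series, if it has Lipschitz constant $\lambda$, contributes at most $2\lambda|x'-x|$ to $E_f$. The formula for $f'$ follows by dominated convergence.

To obtain suitable weights, make $\varepsilon_jf_j$ and its Lipschitz constant at most $2^{-j}$ in size on the ball of radius $j$. For $\mathcal L_2$, require also that $\varepsilon_jE_{f_j}(x,x')\le2^{-j}|x'-x|^2$ there. □

**LEMMA 3.** *Let $g$ be locally Lipschitz on $\mathbb R^d$ and satisfy the condition for $\mathcal C$ in (2.2) at every point of a closed set $A$. Then some $\tilde g\in\mathcal C$ is $C^\infty$ off $A$ and has $\tilde g=g$ and $\partial\tilde g=\partial g$ on $A$.*

*Proof.* We mollify with variable radius. Choose a $C^\infty$ function $\rho\ge0$ with zero set $A$, and a smooth probability density $\eta$ supported in the unit ball. Set

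$$\Phi_u(x)=x+\rho(x)u,\qquad \tilde g(x)=\int g(\Phi_u(x))\,\eta(u)\,du.$$

This function is locally Lipschitz and equals $g$ on $A$. A change of variable shows that it is smooth off $A$. Fatou's lemma and the chain rule give

$$\tilde g^\circ(x;v)\le\int g^\circ(\Phi_u(x);D\Phi_u(x)v)\,\eta(u)\,du.$$

Hence, locally,

$$E_{\tilde g}(x,x')\le\int E_g(\Phi_u(x),\Phi_u(x'))\,\eta(u)\,du+O(|x'-x|^2).$$

The maps $\Phi_u$ fix each $\bar x\in A$ and are uniformly Lipschitz near it, so (2.2) passes to $\tilde g$. Also $\tilde g(x)-g(x)=O(\rho(x))=O(|x-\bar x|^2)$. The two functions therefore have the same directional derivatives at $\bar x$. Both are regular there, so they have the same subgradients. □

After a permutation of coordinates, write $z=(x,y)\in\mathbb R^m\times\mathbb R^k$. Take closed balls $U\subset\mathbb R^m$ and $W\subset\mathbb R^k$, a vector $c\in\mathbb R^k$, and $r>0$. Let $W'$ be concentric with $W$ and have half its radius. The *ridge* of $f$ with these data is the compact set

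$$P=\{(x,y)\in U\times W'\mid f(x,y')\ge f(x,y)+c\cdot(y'-y)+r|y'-y|\ \text{ for all }y'\in W\}.\tag{2.4}$$

At a point $z$ of $P$, the projection of $\partial f(z)$ on $\mathbb R^k$ contains a ball, so $P\subset\Sigma_k(f)$.

Conversely, let $f$ be regular and $z\in\Sigma_k(f)$. The projection of $\partial f(z)$ on some $k$ coordinates has nonempty interior. Thus $f'(z;(0,v))\ge c\cdot v+2r|v|$ for some rational $c$ and $r>0$. By (2.2), $z$ lies in a ridge with rational data. Consequently

$$\text{for }f\in\mathcal R,\ \ \Sigma_k(f)\text{ is the union of the countably many ridges with rational data.}\tag{2.5}$$

A *$\mathcal C$-surface* is a set which, after a permutation of coordinates, is the graph of a map $\mathbb R^m\to\mathbb R^k$ whose components are differences of functions in $\mathcal C$. The next proof starts from the partial minimization used for convex functions by Zajíček (1979). The resulting minimum need not belong to $\mathcal C$, and has to be corrected away from the ridge.

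**LEMMA 4.** *Every ridge of a function $f\in\mathcal C$ lies in a $\mathcal C$-surface with the same splitting of coordinates.*

*Proof.* Let $P$ be a nonempty ridge and $A$ its projection on $\mathbb R^m$. Put $c_0=c$ and $c_i=c+(r/2)e_i$ for $1\le i\le k$. Define the locally Lipschitz functions

$$g_i(x)=\min_{y\in W}\{f(x,y)-c_i\cdot y\}.$$

Let $(\bar x,\bar y)\in P$, and let $y$ be a minimizer at a point $x$ within distance 1 of $U$. With $\lambda$ a Lipschitz constant for $f$ on the region concerned,

$$\tfrac r2|y-\bar y|\le f(\bar x,y)-f(\bar x,\bar y)-c_i\cdot(y-\bar y)\le2\lambda|x-\bar x|.\tag{2.6}$$

Thus $\bar y$ is the only minimizer at $\bar x$, and $P$ is the graph of a Lipschitz map on $A$. Its components are $(2/r)(g_0-g_i)$. It remains to show that each $g=g_i$ agrees on $A$ with a member of $\mathcal C$.

By (2.6), all minimizers are interior to $W$ when $x$ lies in a suitable open neighborhood of $A$. Fix such an $x$, another point $x'$, and a minimizer $y'$ at $x'$. Choose points of differentiability $x_j\to x$ with $\nabla g(x_j)\to p$ and $p\cdot(x'-x)=g^\circ(x;x'-x)$. We may suppose that minimizers $y_j$ at $x_j$ converge to a minimizer $y$ at $x$.

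The function $f(\xi,\zeta)-g(\xi)-c_i\cdot\zeta$ has a local minimum at $(x_j,y_j)$. Hence $(\nabla g(x_j),c_i)\in\partial f(x_j,y_j)$, and in the limit $(p,c_i)\in\partial f(x,y)$. It follows that

$$E_g(x,x')=f(x,y)+(p,c_i)\cdot(x'-x,y'-y)-f(x',y')\le E_f((x,y),(x',y')).\tag{2.7}$$

If one of $x,x'$ lies in $A$, then $|y'-y|=O(|x'-x|)$ by (2.6). When $\mathcal C$ is $\mathcal R$ or $\mathcal S$, the function $g$ therefore satisfies (2.2) at every point of $A$, and Lemma 3 finishes the proof.

For $\mathcal L_1$ and $\mathcal L_2$, (2.7) and compactness give $E_g(x,x')\le|x'-x|\,\omega(|x'-x|)$ on $A\times A$. Here $\omega$ is continuous and nondecreasing, $\omega(0)=0$, and $\omega$ is linear in the second case. Put $\Omega(t)=\int_0^{2t}\omega$, so that $\Omega(t)\ge t\omega(t)$. Then

$$\xi\mapsto\max\{g(x)+p\cdot(\xi-x)-\Omega(|\xi-x|)\mid x\in A,\ p\in\partial g(x)\}$$

is lower-$C^1$, respectively lower-$C^2$, and equals $g$ on $A$. □

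**THEOREM 1.** *Assume (1.3), and let $\mathcal C$ be $\mathcal R$, $\mathcal S$, $\mathcal L_1$ or $\mathcal L_2$. For $Z\subset\mathbb R^n$, these statements are equivalent:*

*(a) $Z=\Sigma_k(f)$ for some $f\in\mathcal C$;*

*(b) $Z$ is an $F_\sigma$ covered by countably many $\mathcal C$-surfaces of dimension $m$;*

*(c) $Z=\Sigma_k(f)=\Sigma_1(f)$ for some $f\in\mathcal C$.*

*Proof.* (a) ⇒ (b). Combine (2.5) with Lemma 4.

(b) ⇒ (c). Write $Z=\bigcup Z_j$, where each $Z_j$ is compact and lies in one surface. Suppose that surface has equations $y_i=g_i(x)-h_i(x)$, with $g_i,h_i\in\mathcal C$. Then

$$F(x,y)=\sum_{i=1}^k\max\{g_i(x),\,y_i+h_i(x)\}$$

belongs to $\mathcal C$. On the surface, $F'(z;(0,v))=\sum_i\max\{0,v_i\}$, so $\partial F(z)$ projects onto $[0,1]^k$. Lemma 3 supplies $f_j\in\mathcal C$ which is smooth off $Z_j$ and has $\dim\partial f_j\ge k$ on $Z_j$.

Form $f=\sum\varepsilon_jf_j$ as in Lemma 2. By regularity, the support function of $\partial f(z)$ is $\sum\varepsilon_jf_j'(z;\cdot)$. Hence $\partial f(z)$ is a singleton off $Z$, and it always contains a translate of each $\varepsilon_j\partial f_j(z)$.

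(c) ⇒ (a) is immediate. □

**COROLLARY 1.** *The classes $\mathcal H$ and $\mathcal L_2$ have the same singular sets of order $k$.*

*Proof.* Let $f\in\mathcal H$ and $z\in\Sigma_k(f)$, and take affinely independent $p_0,\dots,p_k\in\partial f(z)$. By (2.3), there are a positive integer $\rho$ and a rational ball $V$ around $z$ on which $F=f+\rho|\cdot|^2$ satisfies

$$F(z')\ge F(z)+(p_i+2\rho z)\cdot(z'-z)\qquad(0\le i\le k).$$

Let $N$ be an integer bounding these slopes. Let $G$ be the supremum of all affine functions that minorize $F$ on $V$ and have slope of norm at most $N$. Then $G$ is finite and convex on $\mathbb R^n$, and $z\in\Sigma_k(G)$. Only countably many triples $(\rho,V,N)$ occur, so $\Sigma_k(f)$ satisfies (b) for $\mathcal L_2$. The converse follows from $\mathcal L_2\subset\mathcal H$. □

**COROLLARY 2.** *Let $f\in\mathcal C$, and let $\varphi:\mathbb R^m\to\mathbb R^k$ be Lipschitz. If $(x,\varphi(x))\in\Sigma_k(f)$ for a nonmeager set of $x$, then on some ball each component of $\varphi$ agrees with a difference of functions in $\mathcal C$.*

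*Proof.* We must find a ridge with the given splitting of coordinates. Let $\lambda$ be a Lipschitz constant for $\varphi$, and put $\kappa=1/(2+2\lambda)$. At $z\in\Sigma_k(f)$, the set $\partial f(z)$ contains a $k$-dimensional ball. Regularity therefore gives

$$f(z+w)\ge f(z)+q\cdot w+R\big(|\pi w|-\tfrac\kappa2|w|\big)\qquad\text{for }|w|\le\delta,\tag{2.8}$$

where $R,\delta>0$ and $\pi$ is the orthogonal projection on a $k$-dimensional subspace $L$. The slack in (2.8) lets us take $(q,R,\delta,L)$ from a fixed countable set.

For fixed data, the points $x$ such that $z=(x,\varphi(x))$ satisfies (2.8) form a closed set. One of these sets contains a ball. Shrink the ball until the graph over it has diameter at most $\delta$. Adding (2.8) at the two ends of a chord $w$ of this graph gives $|\pi w|\le\kappa|w|/2$.

Let $(a,b)\in L$ be a unit vector, and take a chord $w=(ta,w')$ with $t>0$. Since $|w'|\le\lambda t|a|$,

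$$t|a|^2-\lambda t|a||b|\le|\pi w|\le t|a|/4.$$

Thus $|a|\le\lambda|b|+1/4$. As $|a|+|b|\ge1$, we get $|b|\ge\kappa$. The projection $L\to\mathbb R^k$ therefore has least singular value at least $\kappa$, and so does its adjoint $v\mapsto\pi(0,v)$.

Now (2.8) gives $f(z+(0,v))\ge f(z)+q\cdot(0,v)+R\kappa|v|/2$ for $|v|\le\delta$. Over a smaller ball the graph lies in a ridge, and Lemma 4 applies. □

## 3. DIFFERENCES OF REGULAR FUNCTIONS OF ONE VARIABLE

A locally bounded measurable function $u$ on $\mathbb R$ has *mean limits* $u_\pm(x)$ at $x$ if

$$\lim_{t\downarrow0}\frac1t\int_0^t|u(x\pm s)-u_\pm(x)|\,ds=0.\tag{3.1}$$

When these exist everywhere, they are the one-sided derivatives of a primitive of $u$, and they equal $u$ almost everywhere. Call $u$ a *regular slope* if in addition $u_+$ is upper semicontinuous and $u_-$ is lower semicontinuous. By the first fact quoted in §1, its primitive is then regular.

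Condition (3.2) below is modeled on the oscillation criteria for differences of bounded semicontinuous functions in Kechris and Louveau (1990) and Rosenthal (1994).

**THEOREM 2.** *For a locally Lipschitz $\varphi:\mathbb R\to\mathbb R$ with $u=\varphi'$, these statements are equivalent:*

*(a) $\varphi$ is a difference of two regular functions;*

*(b) $u$ has mean limits everywhere, and there is $j:\mathbb R\to[0,\infty)$, vanishing off a countable set, such that for every $x$ and both signs*

$$\limsup_{y\to x}\,\big[j(y)+|u_\pm(y)-u_\pm(x)|\big]\le j(x).\tag{3.2}$$

*Proof.* (a) ⇒ (b). Condition (b) passes to differences, on adding the two functions $j$. We may therefore assume that $\varphi$ is regular. The essential upper limit of $u$ at $x$ is at most $\varphi'(x;1)$, while its averages over $[x,x+t]$ tend to that number. Hence $u_+(x)=\varphi'(x;1)$ is a mean limit. Similarly $u_-(x)=-\varphi'(x;-1)$, and $u$ is a regular slope.

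Put $j=u_+-u_-$. A point where $j>0$ is a strict local minimizer of $\varphi(x)-cx$ for some rational $c$, so there are only countably many. Semicontinuity gives

$$j(y)+|u_+(y)-u_+(x)|\le u_+(x)-u_-(y)+o(1)\le j(x)+o(1).$$

The other sign is symmetric.

(b) ⇒ (a). We show that $u$ is a difference of regular slopes. Note that (3.2) makes $j$ upper semicontinuous, hence locally bounded.

*Step 1: a closed countable set of discontinuities.* Suppose that $u$ has mean limits everywhere, $|u|\le M$, and $u$ is continuous off a closed countable set $F$. Suppose also that $j:F\to[0,M]$ satisfies (3.2) with $x,y$ restricted to $F$. We construct $w$, with $|w|\le2M$, such that $w$ and $w+u$ are regular slopes.

On $F$ put $a_\pm=\pm(j+M)$. Then $a_+$ and $a_++u_+$ are upper semicontinuous on $F$, while $a_-$ and $a_-+u_-$ are lower semicontinuous. For $x\in F$ and $y\notin F$ define

$$W_x(y)=\begin{cases}a_+(x)-\max\{0,\,u(y)-u_+(x)\},&y>x,\\ a_-(x)+\max\{0,\,u_-(x)-u(y)\},&y<x.\end{cases}$$

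This function is continuous off $F$ and has mean limits $a_\pm(x)$ at $x$. Since $a_+-a_-\ge2M$,

$$a_-(x)\le W_x(y)\le a_+(x),\qquad (a_-+u_-)(x)\le W_x(y)+u(y)\le(a_++u_+)(x).\tag{3.3}$$

List $F$ without repetition as $x_1,x_2,\dots$. Let $I_l$ be an open interval centered at $x_l$, with radius

$$r_l\le2^{-l}\min\{1,\ |x_l-x_1|,\dots,|x_l-x_{l-1}|\}.$$

Choose continuous $\chi_l:\mathbb R\to[0,1]$, equal to 1 near $x_l$ and to 0 off $I_l$. On $\mathbb R\setminus F$ set

$$w^0=0,\qquad w^l=(1-\chi_l)w^{l-1}+\chi_lW_{x_l}.$$

Near each point outside $F$ the sequence is eventually constant. Its limit $w$ is therefore continuous off $F$, and $|w|\le2M$.

Fix $x=x_i$. For $y\notin F$ near $x$, the value $w(y)$ is a convex combination of the values $W_{x_l}(y)$ with $l\ge i$ and $y\in I_l$. If $l>i$ and $I_l$ meets $[x-t,x+t]$, then

$$|x_l-x|\le2t,\qquad r_l\le2^{1-l}t.\tag{3.4}$$

The least such $l$ tends to infinity as $t\downarrow0$, so these intervals have total length $o(t)$. Outside them $w=W_x$ near $x$. Hence $w_\pm(x)=a_\pm(x)$.

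By (3.3), (3.4) and semicontinuity on $F$, the limit values of $w(y)$ as $y\to x$ lie between $a_-(x)$ and $a_+(x)$. Those of $w(y)+u(y)$ lie between $(a_-+u_-)(x)$ and $(a_++u_+)(x)$. Thus $w$ and $w+u$ are regular slopes.

*Step 2: bounded data.* Assume (b) with $|u|\le M$ and $j\le M$. Put $\varepsilon=M/6$ and $F=\{j\ge\varepsilon\}$, a closed countable set. By (3.2), each point outside $F$ has a neighborhood where $u$ is almost everywhere within $\varepsilon$ of a constant in $[-M,M]$. Take a locally finite continuous partition of unity $(\chi_i)$ on $\mathbb R\setminus F$, with compact supports in such neighborhoods.

On the support of $\chi_i$, approximate $u$ in $L^1$ by a continuous function $v_i$ that stays within $\varepsilon$ of the same constant. If the approximations are close enough, $v=\sum\chi_iv_i$ satisfies

$$|v|\le2M,\qquad |u-v|\le2\varepsilon\ \text{ a.e.},\qquad \int\frac{|u(y)-v(y)|}{\min\{1,\operatorname{dist}(y,F)\}}\,dy<\infty.$$

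The last bound makes both mean limits of $u-v$ zero on $F$. Hence $v_\pm=u_\pm$ there, and Step 1 writes $v$ as a difference of regular slopes bounded by $6M$.

The remainder $u-v$ again satisfies (b), with the function that equals $j$ off $F$ and $3\varepsilon$ on $F$. Both this function and the remainder are bounded by $M/2$. Iteration expresses $u$ as the difference of two uniformly convergent series of regular slopes. Their sums are regular slopes.

*Step 3: the general case.* Take a continuous partition of unity with $\chi_i$ supported in $[i-1,i+1]$, $i\in\mathbb Z$. The pair $(\chi_iu,\chi_ij)$ satisfies the hypotheses of Step 2. Multiply the two resulting slopes by a nonnegative continuous function equal to 1 on $[i-1,i+1]$ and to 0 off $[i-2,i+2]$. They remain regular slopes, and their sums over $i$ are locally finite. □

**COROLLARY 3.** *For $n\ge2$, a set equals $\Sigma_{n-1}(f)$ for some regular $f$ on $\mathbb R^n$ if and only if it is an $F_\sigma$ covered by countably many locally Lipschitz graphs over coordinate axes whose components satisfy Theorem 2(b).*

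## 4. TREES AND ANALYTIC FAMILIES

Give $C(\mathbb R^n)$ the topology of locally uniform convergence, and give the nonempty compact subsets of $\mathbb R^n$ the Hausdorff metric. A subset of a Polish space is *analytic* if it is a continuous image of a Polish space. Borel sets are analytic, and analytic sets are preserved by countable unions and intersections and by Borel images and preimages. In particular, a class of functions is analytic if its members are produced by a Borel formula from a Borel set of data.

A *tree* is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. It is *well-founded* if it has no infinite branch. Trees form a compact metrizable space under pointwise convergence of indicator functions. We use the classical theorem that *the set of well-founded trees is not analytic* (Kechris 1995, §§27 and 32).

The use of such codings in differentiation theory goes back to Mazurkiewicz (1936). Our second construction modifies $|y|$ close to its crease, an idea also found in the examples of Spingarn (1981).

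**LEMMA 5.** *There is a compact set $C\subset\mathbb R$, with $C-C$ of measure zero, and for $d=1,2$ a continuous map $T\mapsto h_T$ from trees to $C(\mathbb R^d)$, with the following properties.*

*(a) The functions $h_T$ have a common Lipschitz constant. They are directionally differentiable wherever the first coordinate is outside $C$. For $d=1$ they are $C^1$ off $C$.*

*(b) If $T$ is well-founded, then $h_T\in\mathcal R$ for $d=1$ and $h_T\in\mathcal H$ for $d=2$.*

*(c) Otherwise some directional derivative of $h_T$ fails to exist.*

*Proof.* Number the finite sequences by $\nu(s)=1,2,\dots$ so that each precedes its extensions. Put

$$\ell_s=2^{-5^{\nu(s)}},\qquad\delta_s=\ell_s^4,\qquad\text{so that}\quad\sum_{\nu(s')>\nu(s)}\ell_{s'}\le2\ell_s\delta_s.\tag{4.1}$$

Let $C$ be the set of all subsums of $\sum\ell_s$. For each $s$, the set $C-C$ is covered by $3^{\nu(s)}$ intervals of length $4\ell_s\delta_s$. It therefore has measure zero.

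For a finite or infinite sequence $\sigma$, write $s\preceq\sigma$ when $s$ is a finite initial segment of $\sigma$, possibly $\sigma$ itself. Put $x_\sigma=\sum_{s\preceq\sigma}\ell_s$. Comparing the first term at which two such sums differ gives

$$|x_\sigma-x_s|\ge\ell_s/2\qquad\text{unless }s\preceq\sigma.\tag{4.2}$$

Let $X_T\subset C$ be the closure of $\{x_s\mid s\in T\}$. Every point of $X_T$ is $x_\sigma$ for a member or an infinite branch $\sigma$ of $T$. To see this, pass to a subsequence along which the sets of initial segments converge pointwise.

*One variable.* Let $\theta_s$ increase linearly from 0 to 1 on $J_s=[x_s-\delta_s,x_s)$ and vanish elsewhere. Define

$$h_T(x)=-\sum_{s\in T}\int_{-\infty}^x\theta_s.$$

The terms are bounded by $\delta_s$, so $h_T$ depends continuously on $T$.

The interval $J_s$ is the only one of the $J_{s'}$ that meets $[x_s-\ell_s/4,x_s]$. Indeed, those of proper initial segments of $s$ lie to the left of $x_s-\ell_s$, and those of proper extensions lie to the right of $x_s$. For the remaining $s'$, (4.2) gives $|x_s-x_{s'}|\ge\max\{\ell_s,\ell_{s'}\}/2$. In particular the intervals are disjoint, the slopes of $h_T$ lie in $[-1,0]$, and $h_T$ is $C^1$ off $X_T$.

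For $\sigma\in T$, the left derivative at $x_\sigma$ is $-1$. By (4.2), an interval $J_s$ meeting $(x_\sigma,x_\sigma+t)$ has $\ell_s\le4t$. These intervals have total length $O(t^4)$, so the right derivative is 0. Hence $h_T$ is regular at $x_\sigma$. This proves (b).

If $\beta$ is an infinite branch and $s\preceq\beta$, then $0<x_\beta-x_s\le2\ell_s\delta_s$. As $s$ runs along $\beta$, the mean slope of $h_T$ on $[x_s-\delta_s,x_\beta]$ tends to $-1/2$. On $[x_s-\ell_s/4,x_\beta]$ it tends to 0. This proves (c).

*Two variables.* Write $z=(x,y)$ and $z_\sigma=(x_\sigma,0)$. Choose a smooth $\chi:\mathbb R^2\to[0,1]$, equal to 1 for $|z|\le1/8$ and to 0 for $|z|\ge1/4$. Choose a smooth $\psi$, equal to 0 on $(-\infty,1]$ and to 1 on $[3,\infty)$, with $0\le\psi'\le1$. Define

$$b_s(z)=\delta_s\,\chi\Big(\frac{z-z_s}{\ell_s}\Big)\,\psi\Big(\frac y{\delta_s}\Big),\qquad h_T(z)=|y|-\sum_{s\in T}b_s(z).$$

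Again $h_T$ depends continuously on $T$. We have $\nabla b_s=\mu_se_2+O(\ell_s^3)$, where $0\le\mu_s\le1$ and $\mu_s$ vanishes outside the strip $\delta_s\le y\le3\delta_s$. These strips are disjoint, which gives a common Lipschitz constant. Off $X_T\times\{0\}$ the sum is locally finite, so $h_T$ is locally lower-$C^2$ there.

Fix $\sigma\in T$, and let $t=|z-z_\sigma|$ be small. The finitely many $b_s$ with $s\preceq\sigma$ vanish near $z_\sigma$. By (4.2), any other term whose support contains $z$ has $\ell_s\le4t$. Hence for $y\ne0$,

$$\nabla h_T(z)=(\operatorname{sgn}y-\mu)e_2+O(t^3),$$

where $0\le\mu\le1$, and $\mu=0$ unless $0<y\le3(4t)^4$. Thus every subgradient at $z_\sigma$ has the form $\tau e_2$ with $|\tau|\le1$, and

$$(\nabla h_T(z)-\tau e_2)\cdot(z-z_\sigma)=|y|-\tau y-\mu y+O(t^4)\ge-O(t^4).$$

Taking limits and convex combinations extends this bound to all subgradients at nearby points. So $\partial h_T$ is hypomonotone at $z_\sigma$, which proves (b).

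Let $\beta$ be an infinite branch and $s\preceq\beta$. At $(x_\beta,3\delta_s)$ we have $b_s=\delta_s$, so $h_T/y\le2/3$. At $(x_\beta,\ell_s)$ the terms numbered before $s$ vanish, and the rest sum to at most $2\delta_s$. At these latter points $h_T/y\to1$ as $s$ runs along $\beta$. Since $h_T(z_\beta)=0$, the derivative $h_T'(z_\beta;e_2)$ does not exist. □

We regard both families as functions of any larger number of variables by ignoring the extra ones. Properties (a)–(c) persist. A first consequence is that the representation theorems for $\mathcal L_1$ and $\mathcal L_2$ have no counterpart with Borel data for $\mathcal H$, $\mathcal S$ or $\mathcal R$ when $n\ge2$.

**THEOREM 3.** *Let $\mathcal G\subset C(\mathbb R^n)$ be an analytic class of everywhere directionally differentiable functions. Then $\mathcal G$ omits a member of $\mathcal R$. If $n\ge2$, it omits a member of $\mathcal H$.*

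*Proof.* Use Lemma 5 with $d=\min\{n,2\}$. The set $\{T\mid h_T\in\mathcal G\}$ is analytic, and by (c) it contains only well-founded trees. It must omit one of them, and (b) applies to that tree. □

This alone says nothing about singular sets: by Corollary 1, the non-analytic class $\mathcal H$ has the same ones as $\mathcal L_2$. For $\mathcal R$ and $\mathcal S$, however, Lemma 2 lets us repeat the construction on a dense set.

**THEOREM 4.** *Assume (1.3). Let $\mathcal A$ be an analytic family of compact subsets of $\mathbb R^n$, each contained in $\Sigma_k(g)$ for some regular $g$. Then there is a regular $f$ such that:*

*(a) $\Gamma=\Sigma_k(f)$ is the graph of a Lipschitz map $\mathbb R^m\to\mathbb R^k$;*

*(b) every $A\in\mathcal A$ meets $\Gamma$ in a relatively nowhere dense set.*

*In particular, no countable subfamily of $\mathcal A$ covers $\Sigma_k(f)$. If $m\ge2$, one can take $f\in\mathcal S$.*

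*Proof.* Use Lemma 5 on $\mathbb R^m$ with $d=\min\{m,2\}$. Since $C-C$ is null, we can choose a dense sequence $a_j\in\mathbb R^m$ whose first coordinates $\alpha_j$ satisfy $\alpha_i-\alpha_j\notin C-C$ for $i\ne j$. Put

$$\varphi_T(x)=\sum_j2^{-j}[h_T(x-a_j)-h_T(-a_j)].\tag{4.3}$$

This is a Lipschitz function depending continuously on $T$. Let $\Gamma_T$ be the graph of $(\varphi_T,0,\dots,0)$.

If $T$ is well-founded, Lemma 2 gives $\varphi_T\in\mathcal R$, and $\varphi_T\in\mathcal S$ when $m\ge2$. By Theorem 1, $\Gamma_T=\Sigma_k(f)$ for some $f$ in the same class.

If $T$ is not well-founded, some derivative $h_T'(\xi;v)$ fails to exist, and the first coordinate of $\xi$ lies in $C$. At $\xi+a_j$, every term of (4.3) except the $j$th is directionally differentiable, by the choice of the $\alpha_i$. So is the sum of those terms, by dominated convergence. Hence $\varphi_T'(\xi+a_j;v)$ exists for no $j$. There is then no ball on which $\varphi_T$ agrees with a difference of regular functions. By Corollary 2, no member of $\mathcal A$ contains the part of $\Gamma_T$ over a ball.

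Consider now the set

$$\mathcal T=\{T\mid\text{the part of }\Gamma_T\text{ over some rational closed ball lies in some }A\in\mathcal A\}.$$

For a fixed ball, the inclusion is a closed condition on $(T,A)$. Thus $\mathcal T$ is analytic. We have just shown that all its members are well-founded, so some well-founded tree $T$ lies outside it. The graph $\Gamma=\Gamma_T$ satisfies (a) and (b). The assertion about countable subfamilies follows from Baire's theorem. □

**COROLLARY 4.** *Assume (1.3), and let $\mathcal G$ be an analytic class of regular functions on $\mathbb R^n$. There is $f\in\mathcal R$, with $f\in\mathcal S$ if $m\ge2$, such that $\Sigma_k(f)$ is an $m$-dimensional Lipschitz graph on which every $\Sigma_k(g)$, $g\in\mathcal G$, is meager.*

*Proof.* Let $\mathcal A$ consist of the nonempty compact subsets of ridges, with rational data, of members of $\mathcal G$. For fixed data, (2.4) makes this inclusion a closed condition on the function and the compact set. Hence $\mathcal A$ is analytic. Apply Theorem 4 and (2.5). □

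The classes $\mathcal L_1$ and $\mathcal L_2$ are Borel. Membership in $\mathcal L_2$ means that on each ball, $f+\rho|\cdot|^2$ is convex for some integer $\rho$. By Daniilidis and Georgiev (2004) and compactness, a locally Lipschitz $f$ belongs to $\mathcal L_1$ if and only if for each positive integer $N$ there is a rational $\delta>0$ such that

$$f(\theta x+(1-\theta)x')\le\theta f(x)+(1-\theta)f(x')+\theta(1-\theta)|x'-x|/N$$

whenever $|x|,|x'|\le N$, $|x'-x|\le\delta$ and $0\le\theta\le1$. For fixed $N$ and $\delta$, this is a closed condition on $f$. For these two classes, the family $\mathcal A$ in the last proof therefore gives an exact covering description of the kind that Theorem 4 excludes for $\mathcal R$.

**COROLLARY 5.** *Assume (1.3), and write $[\mathcal C]=\{\Sigma_k(f)\mid f\in\mathcal C\}$. Then*

$$[\mathcal L_2]=[\mathcal H]\subsetneq[\mathcal L_1]\subset[\mathcal S]\subsetneq[\mathcal R],$$

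*and $[\mathcal L_1]=[\mathcal S]$ if and only if $m=1$.*

*Proof.* The first equality is Corollary 1.

Take a function of the first coordinate whose derivative is bounded, continuous and nowhere differentiable. Its graph, with the other $k-1$ components zero, is an $\mathcal L_1$-surface. A difference of lower-$C^2$ functions on a line has a derivative of locally bounded variation. Theorem 1 and Corollary 2 therefore place this graph in $[\mathcal L_1]\setminus[\mathcal L_2]$.

Next use (4.3) with the one-variable functions $h_T$, where $T$ consists of the sequences of length at most 1. Then $\Gamma_T\in[\mathcal R]$. The intervals $J_s$ accumulate at $x_\emptyset$ from the right, so $h_T'$ has no essential right limit there. The same holds for $\varphi_T'$ at each point of the dense set $\{x_\emptyset+\alpha_j\}$, because the derivatives of the other terms are continuous there and their series converges uniformly. Semismoothness gives such limits for every difference of members of $\mathcal S$ on a line. By Corollary 2, $\Gamma_T\notin[\mathcal S]$.

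For $g\in\mathcal S$ on $\mathbb R$, subgradients approaching a point from the left and from the right tend to the lower and upper endpoints of its subgradient interval, respectively. This gives the bound on (1.4) that defines $\mathcal L_1$. Thus $\mathcal S=\mathcal L_1$ in one variable, and Theorem 1 yields $[\mathcal S]=[\mathcal L_1]$ when $m=1$. When $m\ge2$, Corollary 4 with $\mathcal G=\mathcal L_1$ shows that the inclusion is strict. □

## REFERENCES

Clarke, F.H. 1983. *Optimization and Nonsmooth Analysis.* Wiley. New York.

Daniilidis, A., and P. Georgiev. 2004. Approximate convexity and submonotonicity. J. Math. Anal. Appl. 291:292–301.

Debs, G., and J. Saint Raymond. 1987. Ensembles boréliens d'unicité et d'unicité au sens large. Ann. Inst. Fourier 37(3):217–239.

Duda, J., and L. Zajíček. 2013. Smallness of singular sets of semiconvex functions in separable Banach spaces. J. Convex Anal. 20:573–598.

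Kechris, A.S. 1995. *Classical Descriptive Set Theory.* Springer. New York.

Kechris, A.S., and A. Louveau. 1990. A classification of Baire class 1 functions. Trans. Amer. Math. Soc. 318:209–236.

Kechris, A.S., A. Louveau, and W.H. Woodin. 1987. The structure of σ-ideals of compact sets. Trans. Amer. Math. Soc. 301:263–288.

Mazurkiewicz, S. 1936. Über die Menge der differenzierbaren Funktionen. Fund. Math. 27:244–249.

Pavlica, D. 2004. On the points of non-differentiability of convex functions. Comment. Math. Univ. Carolin. 45:727–734.

Rockafellar, R.T. 1981. Favorable classes of Lipschitz continuous functions in subgradient optimization. Working Paper WP-81-1. IIASA. Laxenburg.

Rosenthal, H. 1994. A characterization of Banach spaces containing $c_0$. J. Amer. Math. Soc. 7:707–748.

Spingarn, J.E. 1981. Submonotone subdifferentials of Lipschitz functions. Trans. Amer. Math. Soc. 264:77–89.

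Zajíček, L. 1979. On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J. 29:340–348.

Zajíček, L. 2012. Singular points of order $k$ of Clarke regular and arbitrary functions. Comment. Math. Univ. Carolin. 53:51–63.
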